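# The Exact Logarithm Law for Online Newton Prediction in Multi-Output Nonlinear Models under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the first-order asymptotics of the smallest cumulative prediction error attainable in multi-output nonlinear regression with bounded, feedback-generated regressors. Existing recursive methods that need no excitation bound this error by an unspecified multiple of $\ell_n$, the log-determinant of the design matrix, under monotonicity or convexity-type conditions. We construct a Newton-type recursion with a state of fixed size that needs neither condition. For a regular observation law, every feedback rule and Lebesgue-almost every parameter, its cumulative error is almost surely equivalent to an explicit sum of Cramér–Rao terms whenever $\ell_n\to\infty$. No predictor does better on a parameter set of positive measure. For softmax models with $m+1$ classes the optimal error is $\frac m2\ell_n$, and this upper bound holds at every parameter. For almost every parameter, the factor $\ell_n$ in the known estimation bound also improves to $\log\ell_n$.

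## 1 Introduction

In forecasting and adaptive control, earlier outputs influence later regressors. The data may then explore some parameter directions very slowly, or not at all. Accurate prediction remains possible, and it is natural to ask how small its cumulative error can be.

The order of the error is well studied. Lai and Wei (1982) and Guo (1995) treated linear least squares. Logarithmic bounds are known for saturated observations (Zhang and Guo, 2025) and for nonlinear systems satisfying a secant-type inequality (Zhang and Zhang, 2025). Polynomial bounds cover wider classes (Liu et al., 2026; Li, 2026). Our starting point is Anonymous (2026), which proves a cumulative error $O(1+\ell_n)$ and a squared estimation error $O((1+\ell_n)/\lambda_{\min})$ for multi-output models with general losses. That result requires weak quasi-convexity and a link with a symmetric positive definite Jacobian. The constant in its proof involves negative powers of the smallest slope of the link, which is exponentially small in the range of the logits for softmax.

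Exact constants have required more structure. Wei (1987) obtained log-determinant asymptotics for linear least squares under additional design conditions. Lai and Zhu (1991) obtained a logarithm law for nonlinear least squares under persistent excitation. Lower bounds for almost every parameter originate with Rissanen (1984); see also Barron and Hengartner (1998) and the log-determinant version of Ploberger and Phillips (2003). Skouras and Dawid (1998) studied almost-everywhere efficiency of Bayesian and plug-in predictors under squared loss.

For logistic models, Bayesian mixtures have excellent regret even against adversarial labels, but they retain the sample (Foster et al., 2018; Shamir, 2020; Di Gennaro et al., 2026). The recursive multiclass method of Agarwal et al. (2022) has a leading constant that grows linearly with the range of the logits. For linear Gaussian models, Bayesian embedding gives consistency under very weak excitation for almost every parameter (Sternby, 1977; Kumar, 1990).

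We know of no earlier result that identifies the optimal error for a nonlinear model, a general loss and an arbitrary feedback rule, and attains it recursively. This paper contributes the following.

- **A larger class and an explicit constant.** The logarithmic bound holds for every injective $C^1$ mean map with full-rank Jacobian. For the softmax and saturation models, the leading constant is at most $m/2$, whatever the slope of the link (Theorem 1).
- **The exact law.** We identify the optimal cumulative error along each trajectory and prove matching upper and lower bounds without excitation. One recursion is optimal for all locally quadratic losses (Theorem 2).
- **An iterated-logarithm estimation rate.** For almost every parameter, the squared estimation error is $O(\log(2+\ell_n)/\lambda_{\min})$ (Theorem 3).

Section 2 gives the model and examples, Section 3 the algorithm, and Section 4 the guarantees. Section 5 concludes. All proofs are in the appendices.

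## 2 Problem Setup

### 2.1 Models and Assumptions

We use the model of Anonymous (2026),
$$y_{k+1}=g(x_k^*,e_{k+1}),\qquad x_k^*=\Theta^{*\top}\phi_k,\qquad k\ge0,$$
with unknown $\Theta^*\in\mathbb R^{d\times m}$ and noise $e_{k+1}$. The regressor $\phi_k$ and the output $y_k$ are adapted to a filtration $\{\mathcal F_k\}$. We write $\mathbb E_k$ and $\operatorname{Cov}_k$ for moments conditional on $\mathcal F_k$. Put $\theta^*=\operatorname{vec}\Theta^*$ and $\Phi_k=I_m\otimes\phi_k$, so that $x_k^*=\Phi_k^\top\theta^*$, and define
$$V_n=I_d+\sum_{k=0}^n\phi_k\phi_k^\top,\qquad \ell_n=\log\det V_n,\qquad \Omega_\infty=\{\ell_n\to\infty\}.$$
The event $\Omega_\infty$ says only that $\sum_k\|\phi_k\|^2=\infty$.

If $\Theta^*$ were known, one would predict $f(x_k^*)$, where $f$ is a given continuous map. For a loss $\mathcal L\ge0$, let $J(x,x')=\mathcal L(f(x),f(x'))$. The predictions $f(\hat x_k)$ have cumulative error
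$$R_n=\sum_{k=0}^nJ(x_k^*,\hat x_k).$$

We write $\|v\|_A^2=v^\top Av$. Constants $c,C>0$ are deterministic, whereas constants in $O(\cdot)$ may depend on the sample path. The symbol $\omega$ denotes a bounded nondecreasing function with $\omega(0+)=0$.

**Assumption 1.** There are known $N,L>0$ with $\|\phi_k\|\le N$ and $\|\Theta^*\|_F\le L$. We set $\mathcal X=\{x\in\mathbb R^m:\|x\|\le NL\}$.

**Assumption 2.** (a) There is a continuous positive definite matrix function $Q$ on $\mathcal X$ such that
$$\big|J(x,x')-\tfrac12\|x'-x\|^2_{Q(x)}\big|\le\omega(\|x'-x\|)\,\|x'-x\|^2,\qquad x,x'\in\mathcal X.$$
(b) We have $J(x,x')\ge c\|x-x'\|^2$ on $\mathcal X^2$. For each $\rho<NL$, the loss $\mathcal L(f(x),z)$ is bounded away from zero over $\|x\|\le\rho$ and $z\notin f(\mathcal X)$.

Part (b) is used only for the lower bound.

**Assumption 3.** There are a known statistic $T(y)\in\mathbb R^q$, a known map $h$, and $\alpha>2$ such that
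$$\mathbb E_kT(y_{k+1})=h(x_k^*),\qquad \mathbb E_k\|T(y_{k+1})\|^\alpha\le C.$$
The map $h$ is $C^1$ near $\mathcal X$. On $\mathcal X$ it is injective and its Jacobian $Dh$ has rank $m$.

The algorithm also uses a correction $\psi(x,y)\in\mathbb R^m$ and a continuous positive definite weight $W(x)$.

**Assumption 4.** There is a constant $\sigma$, which need not be known, such that the following holds. For every $\mathcal F_k$-measurable $x\in\mathcal X$, with $r=\|x-x_k^*\|$ and $\psi=\psi(x,y_{k+1})$,
$$\|x+\mathbb E_k\psi-x_k^*\|\le r\omega(r),\qquad \operatorname{Cov}_k\psi\preceq\sigma^2W(x)^{-1}+\omega(r)I_m,\qquad \mathbb E_k\|\psi\|^\alpha\le C.$$

**Remark 1.** Given Assumption 3, Assumption 4 can always be met. Take $W=I_m$ and $\psi(x,y)=Dh(x)^+(T(y)-h(x))$, where $^+$ is the pseudoinverse, and use uniform continuity of $Dh$. Better choices give better constants.

**Remark 2.** Assumptions 2 and 4–6 of Anonymous (2026) imply our Assumptions 1, 2(a) and 3, under two provisos. The gradient-noise condition must hold at every feasible prediction, and the loss must be jointly $C^2$ near feasible predictions. Both provisos hold in all examples of that paper. Its quasi-convexity assumption is not needed. Appendix B gives the proof.

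The exact law concerns a specified observation law and a fixed feedback rule.

**Assumption 5.** Given $\mathcal F_k$, the output $y_{k+1}$ has a known density $p(\cdot\mid x_k^*)$ with respect to a $\sigma$-finite measure $dy$. The density is positive and $C^2$ in $x$ on an open ball $\mathcal O\supset\mathcal X$. With $s=\nabla_x\log p$ and $\Gamma(y)=1+\sup_{x\in\mathcal O}(\|s\|+\|\nabla_xs\|)$,
$$\int\Gamma(y)^4\sup_{x\in\mathcal O}p(y\mid x)\,dy<\infty.$$
Distinct points of $\mathcal X$ give distinct laws. The Fisher information $\mathcal I(x)=\int ss^\top p\,dy$ is positive definite on $\mathcal X$.

Under Assumption 5 we always choose
$$W=\mathcal I,\qquad\psi=\mathcal I^{-1}s.\tag{1}$$
Lemma 9 shows that Assumption 3 then holds for a suitable $T$, and that Assumption 4 holds with $\sigma=1$.

**Assumption 6.** We have $\mathcal F_k=\sigma(\zeta,y_1,\dots,y_k)$, where $\zeta$ collects external inputs and randomization and has a law that does not depend on $\Theta^*$. Call a sequence *observable* if its $k$th term is a measurable function of $(\zeta,y_1,\dots,y_k)$ that does not involve $\Theta^*$. The sequence $\{\phi_k\}$ is observable.

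This feedback rule is otherwise arbitrary, and the algorithm does not know it.

### 2.2 Examples

The first three examples are those of Anonymous (2026). The assumptions are checked in Appendix B.

**Example 1 (Linear regression).** Here $y_{k+1}=x_k^*+e_{k+1}$, $f(x)=x$ and $\mathcal L(a,b)=\frac12\|a-b\|^2$. Assumption 5 covers i.i.d. Gaussian noise. It also covers i.i.d. noise with independent Student coordinates, including Cauchy noise, which has no mean.

**Example 2 (Saturated observations).** Each coordinate of $x_k^*+e_{k+1}$ is clipped to a bounded interval, and $e_{k+1}$ is standard Gaussian and independent of $\mathcal F_k$. The map $f$ is the conditional mean, and the loss is as in Example 1.

**Example 3 (Softmax classification).** Here $f_i(x)=e^{x_i}/(1+\sum_{j=1}^me^{x_j})$ and $\mathcal L$ is the KL divergence on $m+1$ classes. The label $y_{k+1}$ lists the first $m$ entries of a probability vector and has conditional mean $f(x_k^*)$. One-hot labels satisfy Assumption 5.

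**Example 4 (A non-monotone link).** Let $m=2$ and $NL\ge3$, and let $f$ rotate $x$ through the angle $\|x\|^2$. Take $y_{k+1}=f(x_k^*)+e_{k+1}$, with i.i.d. standard Gaussian noise and the loss of Example 1. Monotonicity and weak quasi-convexity both fail.

## 3 Two-Stage Online Newton Method

A pilot first locates $x_k^*$ approximately. A Newton recursion linearized at the pilot then refines the prediction. This follows the one-step principle of Le Cam (1956), and Zhang and Guo (2025) use a related two-stage recursion for saturated outputs.

**The pilot.** After subtracting a constant from $T$, assume $h(0)=0$. By Assumption 3 and compactness, there is $c_h>0$ with $\|h(x)-h(x')\|\ge c_h\|x-x'\|$ on $\mathcal X$. By the $C^1$ Weierstrass theorem, there is a polynomial map $\pi$, of some degree $\nu$, such that
$$\pi(0)=0,\qquad\sup_{\mathcal X}\|D\pi-Dh\|\le c_h/17.\tag{2}$$
Let $z_k\in\mathbb R^{\bar d}$ list the monomials of $\phi_k$ of degrees $1,\dots,\nu$, multiplied by a constant chosen so that $\|z_k\|\le\|\phi_k\|/N$. Then $\pi(x_k^*)=B^{*\top}z_k$ for a constant matrix $B^*$.

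Starting from $B_0=0$ and $M_0=I$, the pilot computes
$$\begin{aligned}
x_k^{\rm p}&\in\arg\min_{x\in\mathcal X}\|\pi(x)-B_k^\top z_k\|,\qquad M_{k+1}=M_k+z_kz_k^\top,\\
B_{k+1}&=B_k+M_{k+1}^{-1}z_k\big[T(y_{k+1})-h(x_k^{\rm p})+\pi(x_k^{\rm p})-B_k^\top z_k\big]^\top,
\end{aligned}\tag{3}$$
with a measurable choice of minimizer. Polynomial lifting is a familiar device (for example, Goel and Klivans, 2019). The correction $\pi-h$ in (3) lets a fixed degree suffice for all horizons.

Without excitation, the pilot's error need not tend to zero. We therefore run two copies of (3). The first is updated in every round. Using its matrix $M_k$, call round $k$ *exceptional* if
$$z_k^\top M_k^{-1}z_k>(1+\ell_k)^{-3},\tag{4}$$
and *ordinary* otherwise. The second copy is updated only in exceptional rounds. Sawarni et al. (2024) use a similar separation of high-leverage rounds in bandits.

**The Newton stage.** Given a pilot value $\bar x_k$, put $W_k=W(\bar x_k)$ and $\xi_{k+1}=\bar x_k+\psi(\bar x_k,y_{k+1})$. Starting from $\theta_0=0$ and $P_0=I$, set
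$$P_{k+1}^{-1}=P_k^{-1}+\Phi_kW_k\Phi_k^\top,\qquad
\theta_{k+1}=\theta_k+P_{k+1}\Phi_kW_k(\xi_{k+1}-\Phi_k^\top\theta_k).\tag{5}$$
The parameter estimate $\hat\Theta_k$ is defined by $\operatorname{vec}\hat\Theta_k=\theta_k$.

**Algorithm 1.** For $k=0,1,2,\dots$:

1. Observe $\phi_k$ and apply the test (4).
2. In an exceptional round, let $\bar x_k$ be the second copy's output and set $\hat x_k=\bar x_k$.
3. In an ordinary round, let $\bar x_k$ be the first copy's output. Let $\hat x_k$ be the projection of $\Phi_k^\top\theta_k$ onto $\mathcal X$ in the norm $\|\cdot\|_{W_k}$.
4. Predict $f(\hat x_k)$ and receive $y_{k+1}$.
5. Update (5) and the first copy. Update the second copy if the round is exceptional.

The state consists of $O(\bar d^2+\bar dq+d^2m^2)$ real numbers, where $\bar d\le(d+1)^\nu$. Each round needs low-rank matrix updates and minimizations in dimension $m$. The minimization in (3) can be nonconvex, and $\nu$ can be large for an ill-conditioned link. The loss does not enter the algorithm.

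## 4 Theoretical Guarantees

The first theorem holds at every parameter and for all adapted regressors satisfying Assumption 1.

**Theorem 1 (Cumulative prediction error).** *Under Assumptions 1, 2(a), 3 and 4, almost surely,*
$$R_n=O(1+\ell_n),\qquad\|\hat\Theta_{n+1}-\Theta^*\|_F^2=O\Big(\frac{1+\ell_n}{\lambda_{\min}(V_n)}\Big).$$
*Moreover, with $\kappa=\max_{x\in\mathcal X}\lambda_{\max}(W(x)^{-1}Q(x))$,*
$$\limsup_{n\to\infty}\frac{R_n}{\ell_n}\le\frac{\kappa\sigma^2m}{2}\qquad\text{a.s. on }\Omega_\infty.$$

To state the exact law, define the accumulated Fisher information and the accumulated Cramér–Rao prediction error:
$$F_k=I+\sum_{i=0}^k\Phi_i\,\mathcal I(x_i^*)\,\Phi_i^\top,\qquad
\Lambda_n=\frac12\sum_{k=0}^n\operatorname{tr}\big[Q(x_k^*)\,\Phi_k^\top F_k^{-1}\Phi_k\big].$$
Below, "almost every $\Theta^*$" refers to Lebesgue measure on $\{\|\Theta\|_F\le L\}$.

**Theorem 2 (Exact logarithm law).** *Let Assumptions 1, 2, 5 and 6 hold.*

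*(i) For almost every $\Theta^*$, Algorithm 1 satisfies*
$$\lim_{n\to\infty}R_n/\Lambda_n=1\qquad\text{a.s. on }\Omega_\infty.$$

*(ii) Let $\{\check y_k\}$ be any observable sequence, where $\check y_k$ predicts $y_{k+1}$. For almost every $\Theta^*$,*
$$\liminf_{n\to\infty}\frac1{\Lambda_n}\sum_{k=0}^n\mathcal L(f(x_k^*),\check y_k)\ge1\qquad\text{a.s. on }\Omega_\infty.$$

**Corollary 1 (Explicit constants).** *In Examples 2–4, with the choices of $\psi$ and $W$ in Appendix B, every $\Theta^*$ satisfies $R_n\le(\frac m2+o(1))\ell_n$ a.s. on $\Omega_\infty$. Under Assumptions 5 and 6, the optimal error in Theorem 2 satisfies*
$$\Lambda_n\sim\tfrac12\operatorname{tr}(\mathcal I^{-1})\,\ell_n\ \text{ in Example 1},\qquad\Lambda_n\sim\tfrac m2\,\ell_n\ \text{ in Examples 3 and 4}.$$

**Theorem 3 (Parameter estimation).** *Under Assumptions 1, 5 and 6, for almost every $\Theta^*$,*
$$\|\hat\Theta_{n+1}-\Theta^*\|_F^2=O\Big(\frac{\log(2+\ell_n)}{\lambda_{\min}(V_n)}\Big)\qquad\text{a.s.}$$

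Since $\ell_n=O(\log n)$, this gives the following.

**Corollary 2 (Strong consistency).** *Under the same assumptions, for almost every $\Theta^*$, we have $\hat\Theta_n\to\Theta^*$ a.s. on the event $\{\lambda_{\min}(V_n)/\log\log n\to\infty\}$.*

**Remark 3.** The competitor in Theorem 2(ii) may store all data and know the feedback rule. Its exceptional parameter set cannot be removed, since a predictor can guess one parameter and be exact there. Corollary 2 is compatible with the counterexample of Lai and Wei (1982), which concerns consistency at every parameter. The order in Theorem 3 is attained in Example 1 with $d=m=1$, $\phi_k=1$ and Gaussian noise, by the law of the iterated logarithm.

The proof of Theorem 2 has three steps. A volume argument shows that the algorithm is optimal for KL loss. Optimality forces its errors to be asymptotically orthogonal to each bounded observable sequence, which makes it optimal for every locally quadratic loss. Perturbing the weights in (5) then identifies the optimal value. No step requires a normalized information matrix to converge.

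## 5 Conclusion

The optimal cumulative prediction error under arbitrary feedback has an exact first-order description, and a recursion with a state of fixed size attains it. Identifiability of the index replaces monotonicity and quasi-convexity. The results are asymptotic, and they retain bounded regressors and a known parameter bound. Theorems 2 and 3 also need a known observation law and exclude a null set of parameters. When $Q$ is not a constant multiple of $\mathcal I$, we do not know whether any method achieves $R_n\le(1+o(1))\Lambda_n$ at every parameter and for every feedback rule.

## A Proofs of the Main Results

Unmarked sums run over $0\le k\le n$. The sums $\sum^{\rm o}$ and $\sum^{\rm e}$ are restricted to ordinary and exceptional rounds. Relations hold almost surely, and those involving $o(1)$ or $o(\ell_n)$ are asserted on $\Omega_\infty$. A term $o(a_n)+O(1)$ is bounded in absolute value by $\eta a_n+O(1)$ for every $\eta>0$. Weights are *admissible* if they are adapted and symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$. Lemmas 7–9 are in Appendix B.

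### A.1 Bounds at every parameter

We begin with the classical least-squares Lyapunov identity (Lai and Wei, 1982), keeping track of a bias.

**Lemma 1.** *Let $X_k$ be bounded adapted matrices and $W_k$ admissible weights. Let $\xi_{k+1}=X_k^\top\theta^*+b_k+\varepsilon_{k+1}$, where $b_k$ is adapted, $\mathbb E_k\varepsilon_{k+1}=0$ and $\mathbb E_k\|\varepsilon_{k+1}\|^\alpha\le C$. Run (5) with $X_k$ in place of $\Phi_k$, and put*
$$u_k=X_k^\top(\theta_k-\theta^*),\quad U_k=\|\theta_k-\theta^*\|^2_{P_k^{-1}},\quad K_k=W_kX_k^\top P_{k+1}X_kW_k,\quad A_k=W_k-K_k.$$
*Let $\Sigma_k=\operatorname{Cov}_k\varepsilon_{k+1}$. For any set $\mathcal S$ of rounds with $\{k\in\mathcal S\}\in\mathcal F_k$, and with all sums restricted to $\mathcal S$,*
$$\begin{aligned}\sum\big(U_{k+1}-U_k+\|u_k\|^2_{A_k}\big)={}&\sum\big(2u_k^\top A_kb_k+\|b_k\|^2_{K_k}+\operatorname{tr}(K_k\Sigma_k)\big)\\&+o\Big(\sum(\|u_k\|^2+\|b_k\|^2+\operatorname{tr}K_k)\Big)+O(1),\end{aligned}\tag{6}$$
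$$\sum(U_{k+1}-U_k)+c\sum\|u_k\|^2\le O\Big(1+\sum(\|b_k\|^2+\operatorname{tr}K_k)\Big).\tag{7}$$
*Also, $\delta_k=\log\det P_{k+1}^{-1}-\log\det P_k^{-1}$ satisfies*
$$\operatorname{tr}(W_k^{-1}K_k)\le\delta_k\le(1+C\|X_k^\top P_kX_k\|)\operatorname{tr}(W_k^{-1}K_k).\tag{8}$$

*Proof.* With $e=b_k+\varepsilon_{k+1}$, expanding (5) gives
$$U_{k+1}-U_k=\|u_k\|_{W_k}^2+2u_k^\top W_k(e-u_k)+\|e-u_k\|^2_{K_k}.$$
Equivalently,
$$U_{k+1}-U_k=-\|u_k\|^2_{A_k}+2u_k^\top A_kb_k+\|b_k\|_{K_k}^2+2(A_ku_k+K_kb_k)^\top\varepsilon_{k+1}+\|\varepsilon_{k+1}\|^2_{K_k}.\tag{9}$$
The Woodbury formula and $P_k\preceq I$ give $A_k=(W_k^{-1}+X_k^\top P_kX_k)^{-1}\succeq cI$. In particular, $0\preceq K_k\preceq W_k$.

Apply Lemma 7 with exponent $2$ to the term linear in $\varepsilon_{k+1}$, and with exponent $\min(\alpha/2,2)$ to the centered last term. This proves (6). Young's inequality then gives (7).

If $\beta_i$ are the eigenvalues of $W_k^{1/2}X_k^\top P_kX_kW_k^{1/2}$, then $\operatorname{tr}(W_k^{-1}K_k)=\sum_i\beta_i/(1+\beta_i)$ and $\delta_k=\sum_i\log(1+\beta_i)$. This proves (8). ∎

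**Lemma 2.** *The number $E_n$ of exceptional rounds up to time $n$ is at most $4\bar d^2(1+\ell_n)^6$. For (5) with any admissible weights,*
$$|\log\det P_{n+1}^{-1}-m\ell_n|\le C,\qquad\sum\nolimits^{\rm e}\delta_k=O(\log(2+\ell_n)),$$
*and $\|\Phi_k^\top P_k\Phi_k\|\le C(1+\ell_k)^{-3}$ in ordinary rounds. Consequently,*
$$\sum\nolimits^{\rm o}\operatorname{tr}(W_k\Phi_k^\top P_{k+1}\Phi_k)=m\ell_n+o(\ell_n).\tag{10}$$

*Proof.* Put $t=(1+\ell_n)^3$. The second copy's matrix is at most $M_k$, so each exceptional round $k\le n$ multiplies its determinant by at least $1+1/t$. Hence
$$E_n/(2t)\le\bar d\log(1+E_n)\le\bar d\sqrt{E_n},$$
which is the bound on $E_n$.

Admissibility gives
$$c\,(I_m\otimes V_n)\preceq P_{n+1}^{-1}\preceq C\,(I_m\otimes V_n),\tag{11}$$
and hence the determinant estimate. Deleting the ordinary rounds increases $P_k$, and therefore increases each remaining $\delta_k$. Thus
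$$\sum\nolimits^{\rm e}\delta_k\le\log\det\Big(I+\sum\nolimits^{\rm e}\Phi_kW_k\Phi_k^\top\Big)\le dm\log(1+CE_n).$$

The vector $z_k$ contains a fixed multiple of $\phi_k$ as a subvector. Restrict the supremum in $z^\top M^{-1}z=\sup_v(v^\top z)^2/(v^\top Mv)$ to those coordinates. This gives $\phi_k^\top V_{k-1}^{-1}\phi_k\le Cz_k^\top M_k^{-1}z_k$, where $V_{-1}=I$. Together with (4) and (11), it proves the bound for ordinary rounds. Now (10) follows from (8). ∎

**Lemma 3.** *The pilot error $\bar u_k=\bar x_k-x_k^*$ satisfies*
$$\sum\|\bar u_k\|^2=O(1+\ell_n),\qquad\sum\nolimits^{\rm e}\|\bar u_k\|^2=O(\log(2+\ell_n)),$$
*and $\|\bar u_k\|=O((1+\ell_k)^{-1})$ in ordinary rounds.*

*Proof.* Consider either copy, and let $v_k=(B_k-B^*)^\top z_k$. Since $x_k^*$ is feasible in (3), we have $\|\pi(x_k^{\rm p})-\pi(x_k^*)\|\le2\|v_k\|$. By (2), the map $h-\pi$ is $c_h/17$-Lipschitz on $\mathcal X$. Hence $\|\pi(x)-\pi(x')\|\ge\frac{16}{17}c_h\|x-x'\|$, and
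$$\|x_k^{\rm p}-x_k^*\|\le\frac{17}{8c_h}\|v_k\|.\tag{12}$$

Recursion (3) is the case $X_k=I_q\otimes z_k$, $W_k=I$ of Lemma 1, with parameter $\operatorname{vec}B^*$. In skipped rounds we set $X_k$, $v_k$ and the bias to zero. In the other rounds the bias is
$$b_k=(h-\pi)(x_k^*)-(h-\pi)(x_k^{\rm p}),\qquad\text{so that}\quad\|b_k\|\le\|v_k\|/8.$$
Since $\|z_k\|\le1$, we have $K_k\preceq\frac12I$ and $\frac12I\preceq A_k\preceq I$. Therefore
$$\|v_k\|_{A_k}^2-2v_k^\top A_kb_k-\|b_k\|^2_{K_k}\ge\tfrac15\|v_k\|^2.$$
Equations (6) and (8) now give $U_{n+1}+\sum\|v_k\|^2=O(1+\log\det M_{n+1})$ for this copy.

For the first copy, the right side is $O(1+\ell_n)$, because $1+\sum\|\phi_k\|^2\le\det V_n$. For the second, it is $O(1+\log(1+E_n))$. In ordinary rounds, the first copy also satisfies
$$\|v_k\|^2\le U_k\,z_k^\top M_k^{-1}z_k=O((1+\ell_k)^{-2}).$$
The claims follow from (12) and Lemma 2. ∎

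From now on, $u_k,U_k,K_k,A_k$ refer to the Newton stage, with $W_k=W(\bar x_k)$. Its bias and noise are $b_k=\mathbb E_k\xi_{k+1}-x_k^*$ and $\varepsilon_{k+1}=\xi_{k+1}-\mathbb E_k\xi_{k+1}$.

**Lemma 4.** *Run (5) on the same responses $\xi_{k+1}$ with any admissible weights $W_k'$, and mark the resulting quantities with primes. Then*
$$U'_{n+1}+\sum\|u_k'\|^2=O(1+\ell_n),$$
*and $\|u_k'\|=O((1+\ell_k)^{-1})$ in ordinary rounds. Moreover,*
$$\sum\nolimits^{\rm o}\|u_k'\|^2_{W_k'}\le\sigma^2\sum\operatorname{tr}(K_k'W_k^{-1})+o(\ell_n).\tag{13}$$

*Proof.* Assumption 4 gives
$$\|b_k\|\le\omega(\|\bar u_k\|)\|\bar u_k\|,\qquad\Sigma_k\preceq\sigma^2W_k^{-1}+\omega(\|\bar u_k\|)I.$$
The first claim follows from (7), (8) and Lemmas 2–3. The second follows from $\|u_k'\|^2\le U_k'\|\Phi_k^\top P_k'\Phi_k\|$.

On $\Omega_\infty$, both $\omega(\|\bar u_k\|)$ and $K_k'$ tend to zero along ordinary rounds. Exceptional rounds contribute only $O(\log(2+\ell_n))$ to $\sum(\|\bar u_k\|^2+\operatorname{tr}K_k')$. Thus
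$$\sum\|b_k\|^2,\qquad\sum\omega(\|\bar u_k\|)\operatorname{tr}K_k',\qquad\sum\nolimits^{\rm o}\|u_k'\|^2_{K_k'}$$
are all $o(\ell_n)$. By Cauchy–Schwarz, so is $\sum\|u_k'\|\|b_k\|$. Insert these estimates into (6), with $\mathcal S$ the set of all rounds. Discarding $U'_{n+1}$ and the exceptional terms $\|u_k'\|^2_{A_k'}$, which are nonnegative, gives (13). ∎

**Proof of Theorem 1.** Assumption 2(a) gives $J(x,x')\le C\|x-x'\|^2$. In ordinary rounds, the projection gives $\|\hat x_k-x_k^*\|_{W_k}\le\|u_k\|_{W_k}$. Lemmas 3–4 and (11) therefore prove both order bounds.

Taking $W_k'=W_k$ in (13), and using (8) and Lemma 2, yields
$$\sum\nolimits^{\rm o}\|u_k\|^2_{W_k}\le\sigma^2m\ell_n+o(\ell_n).\tag{14}$$
Along ordinary rounds, $u_k\to0$ and $W(x_k^*)-W_k\to0$. Hence $J(x_k^*,\hat x_k)\le\frac12(\kappa+o(1))\|u_k\|^2_{W_k}$ in those rounds. Exceptional rounds contribute $O(\log(2+\ell_n))$. ∎

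### A.2 Bounds at almost every parameter

Let Assumptions 1, 5 and 6 hold. We may assume $\|\Theta^*\|_F<L$, so that all $x_k^*$ lie a fixed distance inside $\mathcal X$. On $\Omega_\infty$, Lemma 4 then gives $\hat x_k=x_k^*+u_k$ in all sufficiently late ordinary rounds. Write $\mathrm{KL}(x,x')$ for the divergence $\int p(y\mid x)\log\frac{p(y\mid x)}{p(y\mid x')}\,dy$.

The next lemma is a pathwise form of the volume argument of Rissanen (1984), with time measured by $\ell_n$.

**Lemma 5.** *Let $x_k'\in\mathcal X$ be observable, and put*
$$Z_n=\sum\log\frac{p(y_{k+1}\mid x_k^*)}{p(y_{k+1}\mid x_k')}.$$
*For almost every $\Theta^*$, almost surely on $\Omega_\infty$,*
$$2Z_n\ge m\ell_n-O(\log(2+\ell_n)),\qquad2\sum\mathrm{KL}(x_k^*,x_k')\ge m\ell_n-o(\ell_n).\tag{15}$$

*Proof.* Let $\mathbb P_\theta$ be the law of the data under parameter $\theta$. Let $\mathbb Q$ be the law obtained from the same feedback rule when $y_{k+1}$ is drawn from $p(\cdot\mid x_k')$. By observability, $\mathbb Q$ does not depend on $\theta$. On $\mathcal F_{n+1}$ we have $d\mathbb P_\theta/d\mathbb Q=e^{Z_n(\theta)}$.

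For $j\ge1$, let $\tau_j=\inf\{n:\ell_n\ge j\}$. When $\tau_j<\infty$, define
$$\mathcal E_j=\big\{\theta:\|\theta-\theta_{\tau_j+1}\|^2_{P_{\tau_j+1}^{-1}}\le j^2\big\}.$$
Otherwise let $\mathcal E_j$ be empty. This set depends only on the data. By (11), its volume is at most $Cj^{dm}e^{-mj/2}$ on every path.

Let $\mathcal B_j(\theta)$ be the event that $\theta\in\mathcal E_j$ and that
$$Z_n(\theta)\le mj/2-(dm+2)\log j\quad\text{for some }n\ge\tau_j.$$
Changing measure at the first such $n$ gives
$$\mathbb P_\theta(\mathcal B_j(\theta))\le e^{mj/2}j^{-dm-2}\,\mathbb Q(\theta\in\mathcal E_j).$$
By Fubini's theorem, the integral of the right side over $\theta$ is at most $Cj^{-2}$. By Borel–Cantelli, for almost every $\theta$, only finitely many $\mathcal B_j(\theta)$ occur $\mathbb P_\theta$-almost surely.

Since $\ell_{\tau_j}\le j+\log(1+N^2)$, Lemma 4 gives $\theta^*\in\mathcal E_j$ for all large $j$ on $\Omega_\infty$. Taking $j=\lfloor\ell_n\rfloor$ proves the first inequality.

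The $k$th summand of $Z_n$ has conditional mean $\mathrm{KL}(x_k^*,x_k')$. By Lemma 9, its conditional variance is at most a constant times this mean. Lemma 7 gives $Z_n=\sum\mathrm{KL}+o(\sum\mathrm{KL})+O(1)$, which proves the second inequality. ∎

**Lemma 6 (Orthogonality).** *Let $a_k\in\mathbb R^m$ be bounded and observable. For almost every $\Theta^*$, almost surely on $\Omega_\infty$,*
$$\sum\nolimits^{\rm o}\|u_k\|_{W_k}^2=m\ell_n+o(\ell_n),\qquad\sum\nolimits^{\rm o}a_k^\top u_k=o\Big(\ell_n+\sum\nolimits^{\rm o}\|a_k\|^2\Big).\tag{16}$$

*Proof.* For $\epsilon\in\{0,\pm1,\pm\frac12,\pm\frac13,\dots\}$, define an observable predictor as follows. In exceptional rounds, $x_k'=\hat x_k$. In ordinary rounds, $x_k'$ is the Euclidean projection of $\hat x_k+\epsilon W_k^{-1}a_k$ onto $\mathcal X$. Lemma 5 applies to these countably many predictors outside a single null set.

For small $|\epsilon|$ and late ordinary $k$, we have $x_k'-x_k^*=u_k+\epsilon W_k^{-1}a_k$. Use the expansion (19), the bound $\|\mathcal I(x_k^*)-W_k\|\le C\|\bar u_k\|$, and the inequality
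$$\|x_k'-x_k^*\|^3\le4\|u_k\|^3+C\epsilon^2\|a_k\|^2.$$
They give, with $C$ independent of $\epsilon$,
$$2\,\mathrm{KL}(x_k^*,x_k')\le(1+o(1))\|u_k\|^2_{W_k}+2\epsilon\,a_k^\top u_k+C\epsilon^2\|a_k\|^2.$$
Exceptional rounds contribute $o(\ell_n)$ by Lemma 3. Therefore (15) yields
$$m\ell_n\le\sum\nolimits^{\rm o}\|u_k\|^2_{W_k}+2\epsilon\sum\nolimits^{\rm o}a_k^\top u_k+C\epsilon^2\sum\nolimits^{\rm o}\|a_k\|^2+o(\ell_n).$$

Recall (14), now with $\sigma=1$. The choice $\epsilon=0$ proves the first claim. The two signs of a nonzero $\epsilon$ give
$$\Big|\sum\nolimits^{\rm o}a_k^\top u_k\Big|\le C|\epsilon|\sum\nolimits^{\rm o}\|a_k\|^2+o(\ell_n).$$
Since $|\epsilon|$ can be arbitrarily small, the second claim follows. ∎

**Proof of Theorem 2.** Put $Q_k=Q(\bar x_k)$ and
$$\hat\Lambda_n=\tfrac12\sum\operatorname{tr}(Q_k\Phi_k^\top P_{k+1}\Phi_k).$$
Assumption 2(a) and Lemmas 3–4 give
$$R_n=\tfrac12\sum\nolimits^{\rm o}\|u_k\|^2_{Q_k}+o(\ell_n).\tag{17}$$

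*Step 1: $R_n=\hat\Lambda_n+o(\ell_n)$.* For small rational $\epsilon$ of either sign, the weights $W_k'=W_k+\epsilon Q_k$ are admissible and observable. In the notation of Lemma 4,
$$W_k'W_k^{-1}W_k'=W_k'+\epsilon Q_k+\epsilon^2Q_kW_k^{-1}Q_k,$$
$$(1-C|\epsilon|)P_k\preceq P_k'\preceq(1+C|\epsilon|)P_k.$$
Also $\operatorname{tr}(K_k'W_k^{-1})=\operatorname{tr}(\Phi_k^\top P'_{k+1}\Phi_k\,W_k'W_k^{-1}W_k')$. Thus (13), (8) and Lemma 2 give
$$\sum\nolimits^{\rm o}\|u_k'\|^2_{W_k'}\le m\ell_n+2\epsilon\hat\Lambda_n+C\epsilon^2\ell_n+o(\ell_n).\tag{18}$$

The difference $d_k=u_k'-u_k=\Phi_k^\top(\theta_k'-\theta_k)$ is observable. By Lemma 4, it tends to zero along ordinary rounds and satisfies $\sum\|d_k\|^2=O(1+\ell_n)$. Apply Lemma 6 with $a_k=W_k'd_k\mathbf 1\{\|d_k\|\le1\}$. This gives $\sum^{\rm o}u_k^\top W_k'd_k=o(\ell_n)$, and hence
$$\sum\nolimits^{\rm o}\|u_k'\|^2_{W_k'}\ge\sum\nolimits^{\rm o}\|u_k\|^2_{W_k'}-o(\ell_n)=m\ell_n+\epsilon\sum\nolimits^{\rm o}\|u_k\|^2_{Q_k}-o(\ell_n).$$
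Compare this with (18) for both signs of $\epsilon$, and use (17). We obtain
$$\limsup_n|R_n-\hat\Lambda_n|/\ell_n\le C|\epsilon|.$$
Now let $\epsilon\to0$.

*Step 2: $\hat\Lambda_n=\Lambda_n+o(\ell_n)$.* This step is pathwise. Write $\mathcal I_k=\mathcal I(x_k^*)$ and fix $\eta\in(0,1)$. Let $\mathcal S$ consist of all ordinary rounds after a time chosen so that
$$(1+\eta)^{-1}\mathcal I_k\preceq W_k\preceq(1+\eta)\mathcal I_k\qquad(k\in\mathcal S).$$
Define
$$G_k=I+\sum_{i\le k,\ i\in\mathcal S}\Phi_i\mathcal I_i\Phi_i^\top,\qquad H_k=(1+\eta)G_k^{-1}.$$
Then $H_k\succeq P_{k+1}$ and $H_k\succeq F_k^{-1}$. By (8),
$$\sum_{k\in\mathcal S,\,k\le n}\operatorname{tr}(\mathcal I_k\Phi_k^\top H_k\Phi_k)\le(1+\eta)\log\det G_n\le(1+\eta)(m\ell_n+C).$$
Replacing $\mathcal I_k$ by $W_k$ in this sum costs one more factor $1+\eta$.

Subtract (10), once with weights $W_k$ and once with weights $\mathcal I_k$. The matrix differences are positive semidefinite and the weights are bounded below, so
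$$\sum_{k\in\mathcal S,\,k\le n}\operatorname{tr}\big[\Phi_k^\top(H_k-P_{k+1})\Phi_k+\Phi_k^\top(H_k-F_k^{-1})\Phi_k\big]\le C\eta\ell_n+o(\ell_n).$$
By Lemma 2, rounds outside $\mathcal S$ contribute $o(\ell_n)$ to both $\hat\Lambda_n$ and $\Lambda_n$. Along $\mathcal S$ we have $Q_k-Q(x_k^*)\to0$. Hence $|\hat\Lambda_n-\Lambda_n|\le C\eta\ell_n+o(\ell_n)$, and $\eta$ is arbitrary.

Finally, $Q\succeq c\,\mathcal I$ and (10) give $\Lambda_n\ge c\ell_n$ for large $n$. This proves (i).

*Step 3: arbitrary predictors.* By Assumption 2, $f$ is injective on $\mathcal X$, so its inverse on $f(\mathcal X)$ is continuous. Fix a small rational $\eta>0$. Call an ordinary round *close* if $\check y_k\in f(\mathcal X)$ and $\|f^{-1}(\check y_k)-\hat x_k\|\le\eta$. Set $a_k=f^{-1}(\check y_k)-\hat x_k$ in close rounds, and $a_k=0$ otherwise. This sequence is bounded and observable.

In late close rounds, Assumption 2(a) gives
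$$\mathcal L(f(x_k^*),\check y_k)\ge\tfrac12\big(1-\eta-C\omega(2\eta)\big)\|u_k+a_k\|^2_{Q_k}.$$
In the other late ordinary rounds, Assumption 2(b) bounds the loss below by a positive constant. Since $u_k\to0$, the same inequality holds there too.

Lemma 6, applied to $Q_ka_k$, gives
$$\begin{aligned}\sum\nolimits^{\rm o}\|u_k+a_k\|^2_{Q_k}&=\sum\nolimits^{\rm o}\|u_k\|_{Q_k}^2+\sum\nolimits^{\rm o}\|a_k\|^2_{Q_k}+o\Big(\ell_n+\sum\nolimits^{\rm o}\|a_k\|^2\Big)\\&\ge2\Lambda_n-o(\ell_n).\end{aligned}$$
The omitted losses are nonnegative. Letting $\eta\to0$ proves (ii). ∎

**Proof of Theorem 3.** By (11), it suffices to prove $U_{n+1}=O(\log(2+\ell_n))$. Outside $\Omega_\infty$ this follows from Lemma 4, so we work on $\Omega_\infty$. Put
$$\Delta_k=\log\frac{p(y_{k+1}\mid x_k^*)}{p(y_{k+1}\mid\hat x_k)},\qquad Y_k=U_{k+1}-U_k+2\Delta_k.$$
The leading noise terms of $U_{k+1}-U_k$ and $2\Delta_k$ will cancel.

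For exceptional rounds, (7) and Lemmas 2–3 bound $\sum^{\rm e}(U_{k+1}-U_k)$ above by $O(\log(2+\ell_n))$. Lemmas 7 and 9 give $\sum^{\rm e}\Delta_k=O(1+\sum^{\rm e}\|\bar u_k\|^2)$. Hence $\sum^{\rm e}Y_k\le O(\log(2+\ell_n))$.

Now consider the ordinary rounds with $\hat x_k=x_k^*+u_k$. This condition is $\mathcal F_k$-measurable and excludes only finitely many ordinary rounds. In these rounds, $u_k$, $\bar u_k$ and $K_k$ are bounded by deterministic constants. Set
$$\rho_k=\|u_k\|+\|\bar u_k\|+\|K_k\|,\qquad w_k=\|u_k\|^2+\|\bar u_k\|^2+\operatorname{tr}K_k.$$
Lemma 9 gives $\|b_k\|\le C\|\bar u_k\|^2$ and $\Sigma_k\preceq W_k^{-1}+C\|\bar u_k\|I$, as well as
$$2\,\mathrm{KL}(x_k^*,\hat x_k)-\|u_k\|^2_{A_k}\le C\rho_k\|u_k\|^2.$$
Inserting these into (9), we obtain
$$\mathbb E_kY_k\le\operatorname{tr}(K_kW_k^{-1})+C\rho_kw_k.$$

By (1), $W_k\varepsilon_{k+1}$ is the centered version of $s(\bar x_k,y_{k+1})$. Up to an $\mathcal F_k$-measurable term, $Y_k$ therefore equals
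$$2\big[\Delta_k+u_k^\top s(\bar x_k,y_{k+1})\big]+2(b_k-u_k)^\top K_k\varepsilon_{k+1}+\|\varepsilon_{k+1}\|_{K_k}^2.$$
Since $\Delta_k=-\int_0^1u_k^\top s(x_k^*+tu_k,y_{k+1})\,dt$, the bracket has absolute value at most $\Gamma(y_{k+1})\|u_k\|(\|u_k\|+\|\bar u_k\|)$. The fourth-moment condition now bounds the conditional variance of $Y_k$ by $C\rho_kw_k$.

Lemmas 2–4 give $\rho_k=O((1+\ell_k)^{-1})$ in ordinary rounds, and $\sum w_k=O(1+\ell_n)$. Thus
$$\sum\nolimits^{\rm o}\rho_kw_k=O\Big(\sum\frac{w_k}{1+\sum_{i\le k}w_i}\Big)=O(\log(2+\ell_n)).$$
Summing $Y_k$ over all rounds, and using Lemma 7, (8) and Lemma 2, gives
$$U_{n+1}+2\sum\Delta_k\le m\ell_n+O(\log(2+\ell_n)).$$
Subtracting the first inequality of (15), with $x_k'=\hat x_k$, completes the proof. ∎

## B Auxiliary Results and Verification of Examples

**Lemma 7.** *Let $1<\beta\le2$. Suppose that $\eta_{k+1}$ is $\mathcal F_{k+1}$-measurable, $\mathbb E_k\eta_{k+1}=0$, and $\mathbb E_k|\eta_{k+1}|^\beta\le w_k$ for finite adapted $w_k$. Then $\sum\eta_{k+1}=o(\sum w_k)+O(1)$ almost surely.*

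*Proof.* By Chow (1965), a martingale converges almost surely on the event that the conditional $\beta$th moments of its increments are summable. With $S_k=1+\sum_{i\le k}w_i$, we have $\sum_kw_k/S_k^\beta<\infty$. Hence $\sum_k\eta_{k+1}/S_k$ converges. If $S_k\to\infty$, apply Kronecker's lemma. Otherwise use summation by parts. ∎

**Lemma 8.** *Suppose that a family of real $C^1$ functions separates the points of $\mathcal X$, and that their gradients span $\mathbb R^m$ at each point. Then finitely many of them form an injective map on $\mathcal X$ with Jacobian of rank $m$.*

*Proof.* By compactness, finitely many of the functions have spanning gradients everywhere. By uniform continuity of their Jacobian, they separate all distinct pairs at distance less than some $\eta>0$. The remaining pairs form a compact set. It is covered by finitely many open sets, on each of which one function of the family separates the pair. ∎

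**Lemma 9.** *Under Assumptions 1 and 5, Assumption 3 holds with a bounded statistic. With the choice (1), Assumption 4 holds with $\sigma=1$, $\alpha=4$ and $\omega(r)\le Cr$. The map $\mathcal I$ is Lipschitz. For $x,x'\in\mathcal X$ and $r=\|x-x'\|$,*
$$\big|\mathrm{KL}(x,x')-\tfrac12\|x'-x\|^2_{\mathcal I(x)}\big|\le Cr^3,\qquad\mathrm{KL}(x,x')\ge cr^2,\qquad\Big|\log\frac{p(y\mid x)}{p(y\mid x')}\Big|\le\Gamma(y)r.\tag{19}$$

*Proof.* The envelope condition justifies each differentiation under the integral below.

Consider the functions $x\mapsto\int_Ap(y\mid x)\,dy$, for measurable sets $A$. They separate points. If all their gradients at $x$ were orthogonal to some $v\ne0$, then $v^\top s(x,\cdot)=0$ almost everywhere, contradicting $\mathcal I(x)\succ0$. Lemma 8 therefore supplies a statistic $T$ consisting of finitely many indicators.

The function $\int s(x,y)s(x',y)^\top p(y\mid x'')\,dy$ is Lipschitz in all three arguments. In particular, $\mathcal I$ is Lipschitz. The function $\mu(x,x')=\int s(x,y)p(y\mid x')\,dy$ vanishes at $x'=x$. Differentiating it in $x'$ gives, uniformly on $\mathcal X^2$,
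$$\mu(x,x')=\mathcal I(x)(x'-x)+O(r^2).$$
The covariance of $s(x,\cdot)$ under $p(\cdot\mid x')$ is at most $\mathcal I(x)+CrI$, and its fourth moment is bounded. These facts prove Assumption 4.

The first bound in (19) follows from
$$\mathrm{KL}(x,x')=-\int_0^1(x'-x)^\top\mu\big(x+t(x'-x),x\big)\,dt.$$
It implies the second bound near the diagonal. Away from the diagonal, use continuity, identifiability and compactness. The third bound is the mean value theorem. ∎

**Verification of Remark 2.** Let $\nabla_2$ denote differentiation in the second argument, and put $H(x)=\nabla_2^2\mathcal L(f(x),f(x))\succ0$. Since the loss is minimized on the diagonal, $\nabla_2\mathcal L(f(x),f(x))=0$. Taylor's formula gives Assumption 2(a) with $Q=Df^\top H\,Df$.

For $z\in f(\mathcal X)$, define $h_z(x)=\nabla_2\mathcal L(f(x),z)$. The gradient-noise condition says that $\nabla_2\mathcal L(y_{k+1},z)$ has conditional mean $h_z(x_k^*)$ and bounded conditional $\alpha$th moment.

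Take $z=f(x')$, so that $h_z(x')=0$. For $x\ne x'$, we have $f(x)\ne z$ because $Df\succ0$. The Hessian lower bound along the segment from $f(x)$ to $z$ then gives $h_z(x)\ne0$. Differentiating the diagonal identity gives $Dh_z(x')=-H(x')Df(x')$, which is invertible. Lemma 8, applied to the coordinates of the maps $h_z$, proves Assumption 3.

**Verification of the examples and proof of Corollary 1.** In each example, $f$ is smooth and injective with invertible Jacobian. It is therefore bi-Lipschitz on $\mathcal X$, and it maps the interior of $\mathcal X$ onto an open set. Also $\mathcal L(a,b)\ge\frac12\|a-b\|^2$, by Pinsker's inequality in Example 3. These facts and Taylor's formula give Assumption 2. Whenever $Q=\mathcal I$, Lemma 2 with weights $\mathcal I(x_k^*)$ gives $\Lambda_n\sim\frac m2\ell_n$.

*Example 1.* Here $Q=I_m$. Martingale difference noise with bounded conditional $\alpha$th moment satisfies Assumption 3 with $T(y)=y$. For nondegenerate Gaussian noise, $\Gamma$ grows linearly and $\sup_{\mathcal O}p$ has Gaussian tails. For Student noise, $\Gamma$ is bounded and $\sup_{\mathcal O}p$ is integrable. So Assumption 5 holds in both cases.

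The matrix $\mathcal I$ is constant. If $\iota_1,\dots,\iota_m$ are its eigenvalues, diagonalization gives
$$2\Lambda_n=\sum_{j=1}^m\sum_{k=0}^n\phi_k^\top\Big(I+\iota_j\sum_{i\le k}\phi_i\phi_i^\top\Big)^{-1}\phi_k.$$
By Lemma 2 with a scalar weight, the $j$th inner sum is $\iota_j^{-1}\ell_n+o(\ell_n)$.

*Example 2.* For each coordinate, use Lebesgue measure on the clipping interval together with an atom at each endpoint. The density is positive and smooth in $x$, with bounded logarithmic derivatives for bounded $x$. The derivative $f_i'$ is the probability that coordinate $i$ is not clipped. It is positive, so the model is identifiable.

Both $Q=\operatorname{diag}(f_i'^2)$ and $\mathcal I$ are diagonal. Clipping is 1-Lipschitz, so $\operatorname{Var}(y_i)\le1$. The Cramér–Rao inequality gives
$$0<f_i'^2\le\operatorname{Var}(y_i)\,\mathcal I_{ii}\le\mathcal I_{ii}.$$
Thus Assumption 5 holds, and the choice (1) gives $\kappa\le1$.

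*Example 3.* Here $Q=Df=\operatorname{diag}(f)-ff^\top$. Take $T(y)=y$, $W=Df$ and $\psi=Df^{-1}(y-f)$. Cauchy–Schwarz gives $yy^\top\preceq\operatorname{diag}(y)$, so $\operatorname{Cov}_ky_{k+1}\preceq Df(x_k^*)$. Assumptions 3 and 4 follow, with $\sigma=\kappa=1$. For one-hot labels, the output space is finite, $s=y-f$ and $\mathcal I=Df=Q$. Hence Assumption 5 holds, and our choice agrees with (1).

*Example 4.* The map $f$ preserves norms and is inverted by the opposite rotation, so it is a diffeomorphism. Assumption 5 holds with $\mathcal I=Df^\top Df=Q$, and (1) gives $\kappa=1$. Since $f(0)=0$ and $f(x)=-x$ when the rotation angle is a half turn, $f$ is not monotone. Finally,
$$J\big((1,0),(t,0)\big)=\tfrac12(1+t^2)-t\cos(t^2-1).$$
At the first $t>1$ with $\sin(t^2-1)=-1$, we have $t<3$, and the derivative in $t$ equals $t-2t^2<0$. The loss there decreases on moving directly away from the true index, so weak quasi-convexity fails.

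Corollary 1 now follows from Theorem 1 and these computations. ∎
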